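# Confidence bands for a distribution function with merged data and unknown source membership

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Estimators for data merged from overlapping sources correct for unidentified duplicates by using the source memberships of each selected item. We determine what can be achieved when these memberships are unknown as well. In our model the sources are unknown subsets of the record space, copies of a record agree exactly, and a fixed fraction of each source is sampled without replacement. Let $p_1\le p_2$ be the two smallest fractions and $N$ the number of units. Over all populations and source configurations, the minimax sup-norm risk for the distribution function is $N^{-\kappa/2+o(1)}$, where $\kappa$ is the harmonic measure of an explicit planar set determined by $p_1$ and $p_2$. The rate is $N^{-1/2}$ if $p_2>(1-p_1)(1-p_2)$, and it is polynomially slower if $p_2<(1-p_1)(1-p_2)$. For equal fractions the threshold is $(3-\sqrt5)/2\approx0.382$. We construct confidence bands that are valid at every sample size, approach the optimal exponent arbitrarily closely, and have root-$N$ width for every continuous or finitely supported population. The same threshold governs a fixed finite population, for which we also find the exponent.

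**Key words:** confidence band, data integration, harmonic measure, minimax rate, multiple-frame survey.

## 1. Introduction

We study inference on a distribution function $F$ from samples of several overlapping data sources. A unit that belongs to two sources has two chances of entering the merged sample, so its weight has to be reduced. SAEGUSA (2019, 2020) showed that this correction, and confidence bands based on it, do not require the identification of duplicated records. They do require the analyst to know which other sources contain each selected item. This assumption goes back to HARTLEY (1962). We ask whether it can be removed, and at what cost.

Our model is the two-stage scheme of SAEGUSA (2020) with the membership information withheld.

* A record $W\in\mathbb R^d$, $d\ge1$, lists the variables released for a selected item. Its distribution $P$ is arbitrary. Its first coordinate $X$ has distribution function $F$.
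* There are $J\ge2$ sources, given by Borel sets $\mathscr V^{(1)},\dots,\mathscr V^{(J)}$ that cover $\mathbb R^d$. As in the original scheme, the variables in the record determine membership. However, **the sets $\mathscr V^{(j)}$ are arbitrary and unknown**.
* The first stage draws $W_1,\dots,W_N$ independently from $P$. Source $j$ consists of the $N^{(j)}$ units with $W_i\in\mathscr V^{(j)}$.
* The second stage draws $n^{(j)}=\lceil p_jN^{(j)}\rceil$ units from source $j$ without replacement, independently across sources. The fractions are fixed and known. We label them so that $0<p_1\le\dots\le p_J\le1$, and put $q_j=1-p_j$.
* The analyst receives $N$, the sizes $N^{(j)}$, and $J$ unordered lists of selected records, with no identifiers and no membership indicators.

Either missing piece of information would make the problem easy. With memberships one uses Hartley's weights. With identifiers one gives each distinct unit the unbiased weight $1-\prod_j(1-R^{(j)}N^{(j)}/n^{(j)})$, where $R^{(j)}$ indicates selection from source $j$. This is the idea behind the list-matching estimators of GOODMAN (1952) and DEMING and GLASSER (1959). Both weights are bounded and lead to the rate $N^{-1/2}$ for any positive sampling fractions.

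When both pieces are missing, equal records in two lists may come from one unit or from two. A value absent from a list may lie outside that source or may have escaped selection. These ambiguities matter most for values shared by only a few units, which is the usual state of de-identified records with many categorical fields.

We find the exact exponent of the minimax rate in this problem. Uniformly consistent estimation is always possible, and the exponent depends only on the two most lightly sampled sources. The root-$N$ rate survives when $p_2>q_1q_2$. When $p_2<q_1q_2$, every estimator and every uniformly valid band loses a power of $N$ in the worst case. In that range, membership information therefore improves the rate of convergence itself. We also give a band that returns to root-$N$ width when few values appear exactly twice in a list. On and below the threshold we do not determine the factor $N^{o(1)}$ in the rate.

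Work on multiple-frame surveys has weakened the membership assumption in several ways; see LOHR (2021) for a review. MECATTI (2007) needs only the number of frames that contain an item. LOHR (2011) and LIN et al. (2019) correct misreported memberships using information on the errors. KLEINBERG et al. (2026) study learning from conditional samples on a given family of sets. None of this side information is available here.

The closest results in method concern a single sample. Alternating weights for unseen classes are due to GOODMAN (1949) and GOOD and TOULMIN (1956). POLYANSKIY et al. (2017) and POLYANSKIY and WU (2019) combined convex duality with analytic continuation, and we borrow that strategy. The latter paper finds an elbow at sampling fraction $1/2$ for the number of distinct elements. Using alternating weights for one source at a time would suggest the condition $p_2>1/2$ in our problem. This is not the right answer, because the count from one source can damp an explosive weight from another. The new steps are to identify the set that describes this joint effect and to prove that no estimator can exploit more than it.

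Section 2 presents the estimator and the minimax rate, and Section 3 treats confidence bands. Section 4 covers a fixed finite population. Section 5 evaluates the rate for some designs. The appendix contains the proofs.

## 2. Estimator and its asymptotic properties

For a value $w\in\mathbb R^d$, let $x(w)$ be its first coordinate and $D(w)=\{j:w\in\mathscr V^{(j)}\}$. Let $m(w)$ be the number of first-stage units with value $w$, and $K_j(w)$ the number of copies of $w$ in list $j$. The empirical distribution function of the first stage is
$$\mathbb F_N^0(x)=\frac1N\sum_w m(w)I\{x(w)\le x\}.$$
We look for a weight $\psi(K)$, with $K=(K_1,\dots,K_J)$ and $\psi(0)=0$, that estimates $m$ whatever $D$ may be.

The idea is clearest for $J=2$ and independent Bernoulli selection. Given $m$ and $D$, the counts $K_j$ are then independent $\mathrm{Bin}(m,p_j)$ variables for $j\in D$, and they vanish for $j\notin D$. Consider
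$$\psi(K)=\frac{K_1}{p_1}+\frac{K_2}{p_2}I\{K_1=0\}-\frac{q_1}{p_1}I\{K_1=1\}\left\{1-\left(-\frac{q_2}{p_2}\right)^{K_2}\right\}.\tag{1}$$
If $D=\{j\}$, this equals $K_j/p_j$. If $D=\{1,2\}$ and $m\ge1$, the alternating factor has mean zero, so $\psi$ has mean $m+mq_1^m-mq_1^m=m$. Thus (1) is unbiased for every $D$.

The alternating factor has second moment $(q_2/p_2)^m$, which explodes when $p_2<1/2$. But it enters only when $K_1=1$, an event of probability $mp_1q_1^{m-1}$. Its contribution to the second moment of $\psi$ is therefore of order $m(q_1q_2/p_2)^m$. This explains the condition $p_2>q_1q_2$.

Below the threshold some bias is unavoidable. For $t\in\mathbb C$, the statistic $\{(t-q_j)/p_j\}^{K_j}$ has mean $t^m$ and second absolute moment $s_j(t)^m$, where
$$s_j(t)=q_j+\frac{|t-q_j|^2}{p_j}=|t|^2+\frac{q_j}{p_j}|1-t|^2 .\tag{2}$$
Two sources together therefore estimate $t^m$ with bounded variance for every $t$ in
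$$\Omega=\{t_1t_2:\ t_1,t_2\in\mathbb C,\ s_1(t_1)s_2(t_2)<1\}.$$
Removing the overlap amounts to extrapolating from $\Omega$ to $t=0$. The cost is measured by the harmonic measure
$$\kappa=\kappa(p_1,p_2)=\Pr\big(\text{planar Brownian motion from }0\text{ visits }\Omega\text{ before the line }\operatorname{Re}t=1\big).\tag{3}$$

**Proposition 2.1.** *If $p_2\ge q_1q_2$, then $\kappa=1$. If $p_2<q_1q_2$, then $\kappa<1$ and*
$$p_1+p_2-2p_1p_2\ \le\ \kappa/2\ \le\ p_1+p_2-p_1p_2 .$$

We now define the estimator for general $J$ and sampling without replacement. Fix $\tau\in(0,1)$ and set $\pi_j=\tau p_j$.

* **Thin the lists.** Discard list $j$ if $N^{(j)}<\sqrt N$. Otherwise draw $\tilde n^{(j)}\sim\mathrm{Bin}(N^{(j)},\pi_j)$ and keep $\min(\tilde n^{(j)},n^{(j)})$ of its records at random. Call the resulting counts $\tilde K(w)$.
* **Choose the weight.** Let $E_{m,D}$ denote expectation when the $K_j$ are independent $\mathrm{Bin}(m,\pi_j)$ for $j\in D$ and zero otherwise. Define
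$$v(\psi)=\sup_{m\ge1,\,D\ne\emptyset}\frac{E_{m,D}(\psi-m)^2}{m},\qquad b(\psi)=\sup_{\lambda>0,\,D\neq\emptyset}\frac1\lambda\left|\sum_{m\ge1}\frac{e^{-\lambda}\lambda^m}{m!}(E_{m,D}\psi-m)\right|.$$
Among real weights with $\psi(0)=0$, let $\psi_N$ minimize $b(\psi)+\sqrt{v(\psi)/N}$ to within a factor of two. This is a convex problem that does not involve the records.
* **Sum the weights.** With truncation to $[0,1]$, put
$$\mathbb F_N(x)=\frac1N\sum_w\psi_N(\tilde K(w))\,I\{x(w)\le x\}.\tag{4}$$

Write $\|\cdot\|$ for the supremum norm, and $\sup_{P,\mathscr V}$ for the supremum over all populations and source configurations. Set
$$\epsilon_N=2^J\left\{2b(\psi_N)+7\sqrt{v(\psi_N)/N}\right\}+\frac{J+2}{\sqrt N}+Je^{-2(1-\tau)^2p_1^2\sqrt N}.$$

**Theorem 2.1.** *Let $0<\gamma<\kappa$, and fix $\tau$ sufficiently close to one. There is a constant $C$ such that, for every $N$,*
$$\sup_{P,\mathscr V}E\|\mathbb F_N-F\|\le\epsilon_N\le CN^{-\gamma/2}.$$
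*If $p_2>q_1q_2$, the same holds with $\gamma=1$.*

The exponent cannot be improved. Let $R_N=\inf_{\hat F}\sup_{P,\mathscr V}E\|\hat F-F\|$, where the infimum is over all estimators, including randomized ones.

**Theorem 2.2.** *If $\gamma=1$ or $\kappa<\gamma<1$, there is $c>0$ such that $R_N\ge cN^{-\gamma/2}$ for all large $N$. Consequently,*
$$R_N=N^{-\kappa/2+o(1)},$$
*and $R_N$ is of exact order $N^{-1/2}$ when $p_2>q_1q_2$.*

For a common fraction $p$, the critical equation $p=(1-p)^2$ gives $p=(3-\sqrt5)/2$. The unfavorable populations in the proof depend on $N$ and have many values of probability about $1/N$.

## 3. Confidence band

Theorem 2.1 and Markov's inequality already give a band that is valid for every population. That band is unnecessarily wide when rare repeated values are scarce. We intersect it with a second band whose bias can be bounded from the data.

Put $\xi_l(0)=1$, $\xi_l(1)=1-1/\pi_l$, and $\xi_l(k)=0$ for $k\ge2$. Let $\mathbb F_N^\circ$ be the estimator (4) with the weight
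$$\psi^\circ(K)=\sum_{j=1}^J\frac{K_j}{\pi_j}\prod_{l>j}\xi_l(K_l).$$
Its bias is controlled by the number of doubletons within the lists,
$$T=\sum_{j=1}^J\#\{w:\tilde K_j(w)=2\}.$$
Writing $[a\pm r]$ for $[a-r,a+r]$, we propose the band
$$\mathcal C(x)=\left[\mathbb F_N(x)\pm\frac{2\epsilon_N}{\alpha}\right]\cap\left[\mathbb F_N^\circ(x)\pm c_\alpha\left(\frac1{\sqrt N}+\frac TN\right)\right].\tag{5}$$
The width $|\mathcal C|$ of a band is the supremum over $x$ of the length of $\mathcal C(x)$.

**Theorem 3.1.** *Let $0<\alpha<1$, and take $\gamma$ and $\tau$ as in Theorem 2.1. There are constants $c_\alpha$ and $C$, independent of $N$, $P$ and the sets $\mathscr V^{(j)}$, such that*
$$\Pr\{F(x)\in\mathcal C(x)\text{ for all }x\}\ge1-\alpha,$$
$$|\mathcal C|\le CN^{-\gamma/2},\qquad E|\mathcal C|\le\frac C{\sqrt N}\Big(1+\sum_wP(\{w\})^{1/2}\Big).$$

The last sum runs over the atoms of $P$. It is finite for continuous distributions, finitely supported distributions, Poisson distributions, and finite mixtures of these. For such populations the band has root-$N$ expected width at any sampling fractions, and the analyst need not know which case applies. The constants are conservative. The next theorem shows that the worst-case exponent is optimal.

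**Theorem 3.2.** *Let $0<\alpha<1/2$, and let $\gamma=1$ or $\kappa<\gamma<1$. There is $c>0$ such that, for all large $N$, every band $\mathcal C'$ with coverage at least $1-\alpha$ for all $P$ and all source configurations satisfies*
$$\sup_{P,\mathscr V}E|\mathcal C'|\ge cN^{-\gamma/2}.$$

## 4. Extension to a fixed finite population

In survey sampling the values $W_1,\dots,W_N$ are often treated as constants, and the target is $\mathbb F^0_N$. Let $R_N^{\rm fin}$ be the minimax value of $E\|\hat F-\mathbb F_N^0\|$ over all such populations and all source configurations. Define $\kappa^{\rm fin}$ by (3) with the unit circle in place of the line $\operatorname{Re}t=1$.

**Theorem 4.1.** *If $p_2<q_1q_2$, then $0<\kappa^{\rm fin}<\kappa<1$ and*
$$R_N^{\rm fin}=N^{-\kappa^{\rm fin}/2+o(1)}.$$
*If $p_2>q_1q_2$, then $R_N^{\rm fin}=O(N^{-1/2})$. If $p_2=q_1q_2$, then $R_N^{\rm fin}\le N^{-1/2+o(1)}$.*

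The upper bounds come from (4) with $b$ replaced by
$$b^{\rm fin}(\psi)=\sup_{m\ge1,\,D\ne\emptyset}|E_{m,D}\psi-m|/m.$$
The two frameworks thus share a threshold but have different rates below it. Random sampling at the first stage helps, because it averages the bias over neighboring values of $m$.

## 5. Application

Table 1 evaluates Proposition 2.1 for several designs. For small fractions the two bounds nearly coincide, and the minimax rate is roughly $N^{-(p_1+p_2)}$.

*Table 1: Exponent of the minimax rate with unknown membership.*

| Sampling fractions | $q_1q_2$ | Exponent $\kappa/2$ |
|---|---|---|
| 0.05, 0.05 | 0.9025 | between 0.095 and 0.0975 |
| 0.1, 0.1 | 0.81 | between 0.18 and 0.19 |
| 0.2, 0.3 or 0.2, 0.3, 0.5 | 0.56 | between 0.38 and 0.44 |
| 0.4, 0.4 | 0.36 | 0.5 |
| 0.1, 0.5, 1 | 0.45 | 0.5 |

The third row contains the simulation designs of SAEGUSA (2020). With these fractions, withholding membership slows the worst-case rate, and the additional source sampled at 50% does not change the exponent. The last row contains the fractions of the Wilms tumor example in that paper. They lie above the threshold, so they allow root-$N$ bands for every population and every source configuration.

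## APPENDIX

Positive constants $c,C$ may change from line to line. They never depend on $N$, $P$ or the sets $\mathscr V^{(j)}$. We write $\mathrm{Bin}(k;m,p)$ and $\mathrm{Poi}(k;\lambda)$ for point probabilities, and TV for total variation distance.

Let $H$ be the half-plane $\{\operatorname{Re}t<1\}$. Lemmas A.1 and A.2 are proved at the same time for the open unit disc $H$, with $\kappa^{\rm fin}$ and $b^{\rm fin}$ in place of $\kappa$ and $b$. Let $\Omega^\varepsilon$ be the closed $\varepsilon$-neighborhood of $\Omega$, and $H^\varepsilon$ the open $\varepsilon$-neighborhood of $H$.

We use three classical facts about planar Brownian motion; see PORT and STONE (1978) for the potential theory.

* **(B1)** It almost surely misses any given point other than its start, and it makes closed loops around its start in every initial time interval. It follows any given continuous path from its start to any given accuracy with positive probability.
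* **(B2)** If $f$ is entire and the motion from $t$ is stopped at a point $Z$ no later than its exit from a bounded domain, then $\log|f(t)|\le E\log|f(Z)|$.
* **(B3)** Let $E$ be a compact subset of a disc or half-plane. The probability of hitting $E$ before leaving the domain, as a function of the starting point, is the Green potential of a finite measure on $E$.

**Lemma A.1.**

*(i) The set $\Omega$ is open, connected, symmetric about the real axis and contained in the unit disc. It contains $0$ if and only if $p_2>q_1q_2$.*

*(ii) As $\tau\uparrow1$, $\kappa(\tau p_1,\tau p_2)\uparrow\kappa(p_1,p_2)$.*

*(iii) If $p_2<1$, then $\bar\Omega=\{t_1t_2:s_1(t_1)s_2(t_2)\le1\}$. Replacing $\Omega$ by $\bar\Omega$ does not change $\kappa$. The probability of hitting $\Omega^\varepsilon$ from $0$ before leaving $H^{2\varepsilon}$ tends to $\kappa$ as $\varepsilon\downarrow0$.*

*(iv) We have $\kappa>0$, and $\kappa=1$ if and only if $p_2\ge q_1q_2$.*

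*Proof.* (i) The set $\{s_1s_2<1\}\subset\mathbb C^2$ is open, invariant under conjugation and star-shaped about $(q_1,q_2)$. Multiplication is a continuous open map, and $|t_1t_2|^2\le s_1s_2$ by (2). Since $s_j(0)=q_j/p_j$ and $\min s_j=q_j$, the minimum of $s_1s_2$ subject to $t_1t_2=0$ is $q_1q_2/p_2$.

(ii) By (2), $s_j(t)$ is continuous and nonincreasing in $p_j$. Hence the sets for the fractions $\tau p_j$ increase to $\Omega$.

(iii) The set $\{s_1s_2\le1\}$ is compact. Shrinking its points toward $(q_1,q_2)$ shows that it is the closure of $\{s_1s_2<1\}$. This gives the formula for $\bar\Omega$.

Write $Q=q_1q_2$ and $t_j=q_j+p_jz_j$. On $\{s_1s_2\le1\}$, the Cauchy–Schwarz inequality gives
$$|t_1t_2-Q|^2=|p_1q_2z_1+q_1p_2z_2+p_1p_2z_1z_2|^2\le(1-Q)(s_1s_2-Q)\le(1-Q)^2.\tag{6}$$
So $\bar\Omega$ meets $\partial H$ only at the point $1$, which is almost surely not hit.

Every sufficiently small loop around a point of $\bar\Omega$ meets the connected set $\Omega$. By (B1) and the strong Markov property, a path that hits $\bar\Omega$ enters $\Omega$ immediately. This proves the second claim.

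A path that avoids $\bar\Omega$ up to its exit from $H$ almost surely goes on to leave $\bar H$ while still at a positive distance from $\bar\Omega$. For small $\varepsilon$ it therefore leaves $H^{2\varepsilon}$ before hitting $\Omega^\varepsilon$. This proves the third claim.

(iv) Positivity follows from (B1). If $p_2\ge q_1q_2$, then $0\in\bar\Omega$, and $\kappa=1$ by (i) and (iii).

Otherwise $0\notin\bar\Omega$. In that case $s_1s_2\le1$ forces $\operatorname{Re}t_j>0$ for both $j$, since $\operatorname{Re}t_j\le0$ implies $s_j(0)\le s_j(t_j)$. Thus $\bar\Omega$ misses $(-\infty,0]$. A path that runs along the negative axis to $-2$ and then around the unit disc leaves $H$ without approaching $\bar\Omega$. Now (B1) gives $\kappa<1$. □

*Proof of Proposition 2.1.* Only the two bounds remain. Let $0<a<1$. The closed disc with diameter $[1-a,1]$ is hit from $0$ before the line $\operatorname{Re}t=1$ with probability $a$. Indeed, $\operatorname{Re}\{a/(1-t)\}$ is bounded and harmonic between the circle and the line, with boundary values $1$ and $0$. The upper bound follows from (6) with $a=2(1-Q)$, and it is trivial if this number is at least one.

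For the lower bound, $p_2<q_1q_2$ implies $a_j=1-2p_j>0$ for $j=1,2$. The set $\bar\Omega$ contains all products of points of the discs $U_j=\{|t-q_j|\le p_j\}$. The disc $1/U_2$ has center $q_2/a_2$ and radius $p_2/a_2$. So $t$ is such a product exactly when $U_1$ meets $t/U_2$, that is, when $|q_2t-q_1a_2|\le p_1a_2+p_2|t|$. After squaring, this reads
$$|t|^2-2q_1q_2\operatorname{Re}t-2p_1p_2|t|+a_1a_2\le0 .$$
We have $|t|\ge\operatorname{Re}t$ and $2(q_1q_2+p_1p_2)=1+a_1a_2$. Hence the inequality holds on the disc with diameter $[a_1a_2,1]$, and $\kappa\ge1-a_1a_2=2(p_1+p_2-2p_1p_2)$. □

**Lemma A.2.** *Let $0<\pi_1\le\dots\le\pi_J<1$ and $0<\gamma<\kappa(\pi_1,\pi_2)$. There is $C$ such that, for every $\delta\in(0,1]$, some weight $\psi$ with $\psi(0)=0$ satisfies*
$$b(\psi)\le C\delta^\gamma,\qquad v(\psi)\le C\delta^{2\gamma-2}.$$
*If $\pi_2>(1-\pi_1)(1-\pi_2)$, some such weight has $b(\psi)=0$ and $v(\psi)<\infty$.*

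*Proof.* In this proof $p_j$, $q_j$, $s_j$ and $\Omega$ refer to the rates $\pi_j$.

*Step 1: inclusion and exclusion.* For each nonempty $A\subset\{1,\dots,J\}$ we construct a function $\chi_A$ of $(K_j)_{j\in A}$ that vanishes unless all these counts are positive. We then set $\psi=\sum_A(-1)^{|A|+1}\chi_A$. Under $E_{m,D}$,
$$\psi-m=\sum_{\emptyset\ne A\subset D}(-1)^{|A|+1}(\chi_A-m).\tag{7}$$
So it suffices to control $\chi_A-m$ when $D\supset A$. Take $\chi_{\{j\}}=K_j/p_j$.

For $r=|A|\ge2$, fix $a\in A$ and start from
$$\chi_A^0=\frac{K_a}{p_a}\prod_{j\in A\setminus\{a\}}I\{K_j\ge1\}.$$
This differs from $K_a/p_a$ with probability at most $\sum_jq_j^m$, so $E_{m,D}(\chi^0_A-m)^2\le Cm$. With $q_B=\prod_{j\in B}q_j$, its mean is
$$m+\sum_{\emptyset\neq B\subset A\setminus\{a\}}(-1)^{|B|}mq_B^m .$$
We will put $\chi_A=\chi_A^0-\sum_{B\ne\emptyset}(-1)^{|B|}U_B$. Here $U_B$ estimates $mq_B^m$ and vanishes unless all counts in $A$ are positive.

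*Step 2: an integral representation.* Let
$$\Omega_A=\Big\{\prod_{j\in A}t_j:\ \prod_{j\in A}s_j(t_j)<1\Big\}.$$
As in Lemma A.1, this is an open connected subset of the unit disc. It contains $\Omega$, because $s_j(1)=1$ and $s_j$ is nonincreasing in $p_j$. It contains $q_B$, because $s_j(q_j)=q_j<1$.

Let $\omega(t)$ be the probability of visiting $\Omega_A$ from $t$ before leaving $H$. It is lower semicontinuous by Fatou's lemma, and $\omega(0)>\gamma$. The component of $\{\omega>\gamma\}$ containing $0$ must meet $\Omega_A$. Otherwise the strong Markov property at the exit from that component would give $\omega(0)\le\gamma$. The component therefore contains $\Omega_A$.

Choose a polygonal path $L$ in this component from $0$ to $q_B$ that does not return to $0$. For entire $f$, define
$$\Lambda f=\frac1{(r-2)!}\int_Lf(t)\{\log(q_B/t)\}^{r-2}\,dt,$$
where the logarithm is continuous on $L\setminus\{0\}$ and vanishes at the endpoint $q_B$. Then $|\Lambda f|\le C\sup_L|f|$. Integration by parts gives
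$$\Lambda(m^rt^{m-1})=mq_B^m,\qquad m\ge1.\tag{8}$$

*Step 3: extrapolation.* Let $\Xi_n=\{\prod_{j\in A}s_j(t_j)\le1-1/n\}$, a compact subset of $\mathbb C^A$, and let $E_n$ be its image under multiplication. The interiors of the $E_n$ increase to $\Omega_A$. Let $H_n$ be bounded domains that increase to $H$ and have closures in $H$.

Let $\omega_n$ be the probability of visiting the interior of $E_n$ before leaving $H_n$. These lower semicontinuous functions increase to $\omega$. By compactness of $L$, we can fix $n$ with $\omega_n>\gamma$ on $L$.

Put $\Gamma=\bar H_n\cup E_n$, a compact subset of $H$. Let $M_1=\sup_{E_n}|f|$ and $M_2=\sup_\Gamma|f|\ge M_1$. By (B2),
$$|\Lambda f|\le CM_1^\gamma M_2^{1-\gamma}\le C\delta^{\gamma-1}M_1+C\delta^\gamma M_2 .$$
Apply the Hahn–Banach and Riesz representation theorems in $C(\Xi_n)\oplus C(\Gamma)$. They give complex measures $\mu$ on $\Xi_n$ and $\mu'$ on $\Gamma$, with total variations at most $C\delta^{\gamma-1}$ and $C\delta^\gamma$, such that
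$$\Lambda f=\int f\Big(\prod_{j\in A}t_j\Big)d\mu+\int f\,d\mu'\quad\text{for all entire }f.\tag{9}$$
If $0\in\Omega$, we instead take $L\subset\Omega_A$ and $n$ with $L\subset E_n$. Then $|\Lambda f|\le CM_1$, so (9) holds with a fixed finite $\mu$ and $\mu'=0$.

*Step 4: the statistic.* Let $e_j(t)=p_j^{-1}K_j\{(t-q_j)/p_j\}^{K_j-1}$, interpreted as zero when $K_j=0$. For $K_j\sim\mathrm{Bin}(m,p_j)$, differentiating the generating function and using $K_j^2\le mK_j$ gives
$$Ee_j(t)=mt^{m-1},\qquad E|e_j(t)|^2\le p_j^{-1}m^2s_j(t)^{m-1}.$$
Define $U_B=\operatorname{Re}\int\prod_{j\in A}e_j(t_j)\,d\mu$. Independence and Minkowski's inequality yield
$$E_{m,D}U_B^2\le C\delta^{2\gamma-2}m^{2r}(1-1/n)^{m-1}\le C\delta^{2\gamma-2}.$$
By (8) and (9),
$$E_{m,D}U_B-mq_B^m=-\operatorname{Re}\int m^rt^{m-1}\,d\mu'(t).$$

The $\mathrm{Poi}(\lambda)$ average of $m^rt^{m-1}$ is $\lambda e^{-\lambda(1-t)}$ times a fixed polynomial in $\lambda t$. On a compact subset of the half-plane its modulus is at most $C\lambda$, uniformly in $\lambda$. On a compact subset of the unit disc we have $|m^rt^{m-1}|\le Cm$ directly. The bounds on $b$ and $v$ now follow from (7). When $\mu'=0$, the bias vanishes. □

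*Proof of Theorem 2.1.* By Lemma A.1, for $\tau$ near one we have $\gamma<\kappa(\pi_1,\pi_2)$. In the case $p_2>q_1q_2$ we have $\pi_2>(1-\pi_1)(1-\pi_2)$. Lemma A.2 with $\delta=N^{-1/2}$ gives $\epsilon_N\le CN^{-\gamma/2}$. It remains to bound the risk by $\epsilon_N$. Write $b=b(\psi_N)$ and $v=v(\psi_N)$.

Order each source at random, and let its first $n^{(j)}$ units be the observed sample. Draw $\tilde n^{(j)}$ for every source. The first $\tilde n^{(j)}$ units then form a Bernoulli sample with rate $\pi_j$; denote its counts by $K_j^*$. By Hoeffding's inequality, $\tilde K_j=K_j^*$ for all retained lists, except with probability at most the last term of $\epsilon_N$.

For a fixed set $\mathcal J$ of sources, let $K^{*\mathcal J}$ be $K^*$ with the other coordinates set to zero. Define
$$Z_{\mathcal J}(x)=\sum_{w:\,D(w)\cap\mathcal J\ne\emptyset}\{\psi_N(K^{*\mathcal J}(w))-m(w)\}\,I\{x(w)\le x\}.$$
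We claim that
$$E\|Z_{\mathcal J}\|\le2bN+7\sqrt{vN}.\tag{10}$$

Using a Borel bijection onto $\mathbb R$ and a median, split $\mathbb R^d$ into a single point and two sets of probability at most $1/2$. The point contributes at most $\sqrt{vN}$ to $E\|Z_{\mathcal J}\|$.

Consider one of the two sets, of probability $\theta$, and first replace $N$ by a $\mathrm{Poi}(N)$ sample size. The contribution of this set then has independent increments in $x$, and its total variance is at most $vN\theta$. Its mean is bounded in absolute value by $bN\theta$. For atoms this follows from the definition of $b$. For the non-atomic part it follows from $|E_{1,D}\psi_N-1|\le b$, obtained by letting $\lambda\downarrow0$. Doob's inequality bounds the expected supremum by $bN\theta+2\sqrt{vN\theta}$.

The law of the units in this set under fixed $N$ has the following density with respect to the Poisson version, where $k$ is their number:
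$$\frac{\mathrm{Bin}(k;N,\theta)}{\mathrm{Poi}(k;N\theta)}=\frac{\mathrm{Poi}(N-k;N(1-\theta))}{\mathrm{Poi}(N;N)}\le\frac{e\sqrt N}{\sqrt{2eN(1-\theta)}}<2.$$
We used Stirling's bound and $\max_k\mathrm{Poi}(k;\lambda)\le(2e\lambda)^{-1/2}$ (BARBOUR et al., 1992). Adding the three contributions proves (10).

The set of retained lists takes at most $2^J$ values, so we bound its error process by $\sum_{\mathcal J}\|Z_{\mathcal J}\|$. At most $J\sqrt N$ units belong only to discarded sources. Finally, the inequality $\Pr(\sqrt N\|\mathbb F^0_N-F\|>y)\le2e^{-2y^2}$ of MASSART (1990) gives $E\|\mathbb F_N^0-F\|\le2/\sqrt N$. Together these bounds give $\epsilon_N$. □

The next lemma is the reason that $\Omega$ also governs the lower bound. It shows that a generating function that is small on a neighborhood of $\{s_1s_2\le1\}$ is small in the chi-squared sense.

**Lemma A.3.** *Let $0<p_1,p_2<1$ and $\beta>0$. Put $G(y_1,y_2)=(q_1+p_1y_1)(q_2+p_2y_2)$ and*
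$$a_k=\sum_{m\ge1}\frac{(1+\beta)^{-m}}m\,\mathrm{Bin}(k_1;m,p_1)\,\mathrm{Bin}(k_2;m,p_2).$$
*Suppose that the series $\sum_{k_1,k_2\ge1}k_1k_2\Delta_kz_1^{k_1-1}z_2^{k_2-1}$ converges absolutely, with sum of modulus at most $\delta$, whenever $G(|z_1|^2,|z_2|^2)\le(1+\beta)^3$. Then*
$$\sum_{k_1,k_2\ge1}|\Delta_k|^2/a_k\le C\delta^2,$$
*where $C$ depends only on $p_1,p_2,\beta$.*

*Proof.* Fix $k$ and write $|k|=k_1+k_2$. For an integer $m>\max(k_1,k_2)$, set
$$y_j=\frac{q_jk_j}{p_j(m-k_j)},\qquad G_m=G(y_1,y_2)=\prod_{j=1}^2\frac{q_jm}{m-k_j}.$$
Since $k_j$ is a mode of $\mathrm{Bin}(m,k_j/m)$,
$$\mathrm{Bin}(k_j;m,p_j)=\mathrm{Bin}(k_j;m,k_j/m)\,\frac{(q_j+p_jy_j)^m}{y_j^{k_j}}\ge\frac{(q_j+p_jy_j)^m}{(m+1)\,y_j^{k_j}}.\tag{11}$$

The sequence $G_m$ decreases to $q_1q_2$. Take the smallest $m>\max(k_1,k_2)$ with $G_m\le1+\beta$. Then $m\le C|k|$, and $m-k_j\ge cm$ with $c=q_1q_2/(1+\beta)$.

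For all but finitely many $k$, we have $m-1>\max(k_1,k_2)$, so minimality gives $G_{m-1}>1+\beta$. Also $G_m/G_{m-1}\ge\{1-1/(cm)\}^2$. Hence $\{G_m/(1+\beta)\}^m$ is bounded away from zero uniformly in $k$. Keeping only this value of $m$ in $a_k$ and using (11),
$$a_k\ge c'|k|^{-3}y_1^{-k_1}y_2^{-k_2}.$$

The torus $|z_j|^2=(1+\beta)y_j$ lies in the stated region, and its radii are bounded above uniformly in $k$. Cauchy's estimate on this torus gives
$$|\Delta_k|^2\le C\delta^2(1+\beta)^{-|k|}y_1^{-k_1}y_2^{-k_2}.$$
Thus $|\Delta_k|^2/a_k\le C\delta^2|k|^3(1+\beta)^{-|k|}$, which is summable. □

**Lemma A.4.** *Let $\gamma=1$ or $\kappa<\gamma<1$, and let $\zeta>0$. There is $c>0$ with the following property. For all large $N$ there are two priors on $(P,\mathscr V^{(1)},\dots,\mathscr V^{(J)})$ and numbers $\mu_0,\mu_1$ such that*

*(a) $|\mu_0-\mu_1|\ge cN^{-\gamma/2}$;*

*(b) under prior $i$, $|F(1)-\mu_i|\le|\mu_0-\mu_1|/4$ with probability tending to one;*

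*(c) the two marginal laws of the data are within $\zeta$ in total variation.*

*Proof.* For $\gamma=1$, let every source be $\mathbb R^d$. Let $W$ take two values, with $F(1)=1/2$ or $F(1)=1/2+c/\sqrt N$. For small $c$, even the laws of $(W_1,\dots,W_N)$ are within $\zeta$.

Now assume $\kappa<\gamma<1$. Then $p_2<q_1q_2$ and $0\notin\bar\Omega$.

*Step 1: a function that is small on $\Omega$ but not at $0$.* By Lemma A.1(iii), fix $\varepsilon>0$ such that $0\notin\Omega^\varepsilon$ and $u(0)<\gamma$. Here $u(t)$ is the probability of hitting $\Omega^\varepsilon$ from $t$ before leaving $H^{2\varepsilon}$. By (B3),
$$u(t)=\int\log\left|\frac{t-a^*}{t-a}\right|d\mu(a),\qquad a^*=2+4\varepsilon-\bar a,$$
for a finite measure $\mu$ on $\Omega^\varepsilon$. Moreover $u=1$ on $\Omega^{\varepsilon/2}$.

Approximate $\mu$ weakly by measures made of $n$ equal point masses in $\Omega^\varepsilon$, and call their potentials $u_n$. Then $u_n(0)\to u(0)$. Joint lower semicontinuity of the kernel gives $\liminf_n\min_{\Omega^{\varepsilon/2}}u_n\ge1$. Fix $n$ with $u_n(0)<\gamma\min_{\Omega^{\varepsilon/2}}u_n$.

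Let $\varphi(t)=\prod(t-a)/(t-a^*)$, where the product runs over the $n$ points. Since $-\log|\varphi|$ is a positive multiple of $u_n$,
$$\rho:=\max_{\Omega^{\varepsilon/2}}|\varphi|<1,\qquad|\varphi(0)|>\rho^\gamma .$$
Let $\ell$ be the smallest positive integer with $\delta:=\rho^{2\ell}\le N^{-1/2}$, and put $f(t)=\{\varphi(t)\overline{\varphi(\bar t)}\}^\ell$. This rational function is real on the real axis, and
$$|f|\le1\text{ on }\overline{H^{2\varepsilon}},\qquad|f|+|f'|\le C\delta\text{ on }\Omega^{\varepsilon/4},\qquad f(0)\ge\delta^\gamma\ge cN^{-\gamma/2}.\tag{12}$$

Let $h(t)=\{f(0)-f(t)\}/t$. This rational function vanishes at infinity and has all its poles in $\operatorname{Re}t>1+2\varepsilon$. Partial fractions give a real function $g$ with
$$h(t)=\int_0^\infty e^{-\lambda(1-t)}g(\lambda)\,d\lambda,\qquad\operatorname{Re}t\le1+2\varepsilon.$$
On the line $\operatorname{Re}t=1+2\varepsilon$ we have $|h(t)|\le2/|t|$. Plancherel's theorem gives $\int g^2e^{4\varepsilon\lambda}d\lambda\le2$. Hence, uniformly in $N$,
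$$\int_0^\infty(1+\lambda)e^{\varepsilon\lambda}|g(\lambda)|\,d\lambda\le C.\tag{13}$$

*Step 2: Bernoulli selection.* Consider Bernoulli selection with rates $\min\{1,(1+\beta)p_j\}$, with $N$ and the $N^{(j)}$ still observed. By compactness and Lemma A.1(iii), we can fix $\beta>0$ so small that the first two rates are below one and, with $s_j$ computed at the new rates,
$$\{t_1t_2:s_1(t_1)s_2(t_2)\le(1+\beta)^3\}\subset\Omega^{\varepsilon/4}.\tag{14}$$

Under the priors below, every source has at least $cN$ units with probability tending to one. Each Bernoulli sample then has at least $n^{(j)}$ records with probability tending to one. Subsampling each list reproduces the original design up to $o(1)$ in total variation. It therefore suffices to prove (c), with $\zeta/2$, for Bernoulli selection. From here on, $p_j$ and $q_j$ refer to the new rates.

*Step 3: the priors.* Define a signed measure $\sigma$ on pairs $(\lambda,D)$ with $\lambda>0$ as follows.

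* On $D=\{1,2\}$ it is $g(\lambda)\,d\lambda/\lambda$.
* On $D=\{1\}$ it is the image of $-e^{-p_2\lambda}g(\lambda)\,d\lambda/\lambda$ under $\lambda\mapsto q_2\lambda$.
* On $D=\{2\}$ it is the image of $-e^{-p_1\lambda}g(\lambda)\,d\lambda/\lambda$ under $\lambda\mapsto q_1\lambda$.

Let $\sigma_+$ and $\sigma_-$ be its positive and negative parts, and let $\nu=e^{-\beta\lambda}d\lambda/\lambda$ on $D=\{1,2\}$. These measures may have infinite mass near $\lambda=0$, but (13) gives $\int(\lambda+\lambda^2)\,d(\nu+\sigma_++\sigma_-)\le C$.

Let $\eta>0$ be a small constant. The constants $C$ below do not depend on it. Under prior 0, draw a Poisson process of points $(x,\lambda,D)$ with intensity
$$\eta N\,dx\,d(\nu+\sigma_+)\ \text{ for }x\in(0,1),\qquad\eta N\,dx\,d(\nu+\sigma_-)\ \text{ for }x\in(1,2).$$
Under prior 1, exchange $\sigma_+$ and $\sigma_-$. Each point creates a *rare value* $(x,0,\dots,0)$ with probability $\lambda/N$ and membership set $D$. Let $\Theta$ be the total probability of the rare values.

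Divide the remaining probability equally among $2^J-1$ fixed *common values* with first coordinate above $2$, one for each nonempty membership set. Assign all other points of $\mathbb R^d$ to every source. If $\Theta>1/2$, use only the common values. Since $E\Theta\le C\eta$ and $\operatorname{Var}\Theta\le C\eta/N$, this exception has probability $O(1/N)$ for small $\eta$.

Outside the exception, $F(1)$ equals a sum over the Poisson process with variance at most $C\eta/N$. Its mean is $\mu_0=\eta\int\lambda\,d(\nu+\sigma_+)$ under prior 0 and $\mu_1=\eta\int\lambda\,d(\nu+\sigma_-)$ under prior 1. The difference is
$$\mu_0-\mu_1=\eta\{h(1)-q_1h(q_1)-q_2h(q_2)\}=-\eta\{f(0)+f(1)-f(q_1)-f(q_2)\}.$$
The points $1,q_1,q_2$ belong to the left side of (14). So (12) gives $|\mu_0-\mu_1|\ge\eta(\delta^\gamma-C\delta)$. As $\gamma<1$, this proves (a), and Chebyshev's inequality proves (b).

*Step 4: the rare values.* Given $P$, the number of units with rare values is $\mathrm{Bin}(N,\Theta)$. Its TV distance from $\mathrm{Poi}(N\Theta)$ is at most $\Theta$ (BARBOUR et al., 1992). At a cost of $C\eta+o(1)$, we may therefore ignore the exception and give the rare values independent $\mathrm{Poi}(\lambda)$ numbers of units.

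Let $P_{\lambda,D}$ be the resulting law of $(K_1,K_2)$ for one rare value. The observed triples $(x,K_1,K_2)$ with $(K_1,K_2)\ne0$ form a finite Poisson process $Y$. Its intensity at count $k$ is $\eta N\,dx\int P_{\lambda,D}(k)\,d(\nu+\sigma_\pm)$. For $m\ge1$,
$$\int_0^\infty\mathrm{Poi}(m;\lambda)e^{-\beta\lambda}\frac{d\lambda}\lambda=\frac{(1+\beta)^{-m}}m,$$
so the contribution of $\nu$ is the number $a_k$ of Lemma A.3.

Put $\Delta_k=\int P_{\lambda,D}(k)\,d\sigma$ for $k\neq0$. We have
$$P_{\lambda,\{1,2\}}(k_1,0)=e^{-p_2\lambda}P_{q_2\lambda,\{1\}}(k_1,0).$$
This identity and its analogue for $(0,k_2)$ show that $\Delta_k=0$ on both axes.

Off the axes only $D=\{1,2\}$ contributes. The generating function of $P_{\lambda,\{1,2\}}$ is $e^{-\lambda(1-t)}$ with $t=(q_1+p_1z_1)(q_2+p_2z_2)$. Differentiating once in each variable gives
$$\sum_{k_1,k_2\ge1}k_1k_2\Delta_kz_1^{k_1-1}z_2^{k_2-1}=p_1p_2\int_0^\infty(1+\lambda t)e^{-\lambda(1-t)}g(\lambda)\,d\lambda=p_1p_2\{th(t)\}'=-p_1p_2f'(t).$$

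Note that $s_j(q_j+p_jz_j)=q_j+p_j|z_j|^2$. By (13) and (14), applied at $(|z_1|,|z_2|)$, the series converges absolutely on the region of Lemma A.3. By (12) and (14), its sum has modulus at most $C\delta$ there.

The squared TV distance between two Poisson processes is at most the integrated squared difference of the square roots of their intensities. Lemma A.3 therefore gives, for the two laws of $Y$,
$$\mathrm{TV}^2\le2\eta N\sum_{k_1,k_2\ge1}\Delta_k^2/a_k\le C\eta N\delta^2\le C\eta.\tag{15}$$

*Step 5: the source sizes and the common values.* We show that the rest of the data adds almost nothing. Let $M=(M_D)$ count the units with rare values, selected or not, for $D=\{1\},\{2\},\{1,2\}$. The vector $EM$ is the same under both priors, and $\operatorname{Var}M_D\le C\eta N$. Let $\bar m$ be $EM$ rounded down, and write $|\cdot|$ for the $\ell_1$ norm. For small $\eta$ we have $|\bar m|\le N/4$ and $\Pr(|M|>N/2)=o(1)$.

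Classify each of the other $N-|M|$ units by its membership set $D$ and the set $R\subset D$ of sources that select it. The category counts form a multinomial vector $S_{N-|M|}$ with fixed cell probabilities. Add $M_D$ to category $(D,\emptyset)$ for the three sets $D$ above, and call the result $Z$. The pair $(Y,Z)$ determines all the lists and all the sizes $N^{(j)}$. Given $Y$ and $M=m$, the law $\mathcal L_m$ of $Z$ depends neither on $Y$ nor on the prior.

Let $i$ be a category of probability $\theta_i>0$, with unit vector $\mathbf 1_i$. The law of $S_n+\mathbf 1_i$ has density $z_i/\{(n+1)\theta_i\}$ with respect to the law of $S_{n+1}$. Their TV distance is thus at most $\{(n+1)\theta_i\}^{-1/2}$. The three categories $(D,\emptyset)$ have positive probability because $p_1,p_2<1$. Changing $m$ one unit at a time gives
$$\mathrm{TV}(\mathcal L_m,\mathcal L_{\bar m})\le C|m-\bar m|/\sqrt N\qquad\text{for }|m|\le N/2 .$$

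Under either prior, the law of $(Y,Z)$ is therefore within $C\sqrt\eta+o(1)$ of the product of the law of $Y$ and $\mathcal L_{\bar m}$. Together with (15), the two laws of the data are within $C\sqrt\eta+o(1)$. A small enough $\eta$ gives (c). □

*Proof of Theorem 2.2.* Apply Lemma A.4 with $\zeta=1/2$. Given an estimator, choose the prior whose $\mu_i$ is nearer to $\hat F(1)$. By (c), the two error probabilities of this test sum to at least $1/2$. By (b), under one of the priors,
$$|\hat F(1)-F(1)|\ge|\mu_0-\mu_1|/4$$
with probability at least $1/4-o(1)$. Now (a) gives the lower bound. The remaining statements follow from Theorem 2.1. □

*Proof of Theorem 3.1.* By Theorem 2.1 and Markov's inequality, the first band in (5) fails with probability at most $\alpha/2$.

For the second band, consider $\psi^\circ$ under $E_{m,D}$ and let $l=\max D$. The term with $j=l$ is $K_l/\pi_l$. The other nonzero terms have $j\in D$ and $j<l$. Each is bounded in modulus by $CmI\{K_l\le1\}$ and has mean
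$$m\prod_{i\in D,\ i>j}(1-m)(1-\pi_i)^m .$$
The factors in this product are bounded uniformly in $m$, and the factor with $i=l$ is present. Hence
$$E_{m,D}(\psi^\circ-m)^2\le Cm,\qquad|E_{m,D}\psi^\circ-m|\le Cm(m-1)(1-\pi_l)^m\le C\Pr(K_l=2).$$

Condition on $W_1,\dots,W_N$, which fixes the retained lists. For these lists use the Bernoulli counts $K^*$ from the proof of Theorem 2.1 in place of $\tilde K$. Counts of different values are then independent. Let $\bar T$ be the conditional mean of $T$. Doob's inequality and the last display give
$$E\big(\|\mathbb F^\circ_N-\mathbb F_N^0\|\ \big|\ W_1,\dots,W_N\big)\le C(N^{-1/2}+\bar T/N).$$

Conditionally, $T$ is a sum of independent indicators. By Chebyshev's inequality, $\bar T\le2T+32/\alpha$ except with probability $\alpha/8$. Apply Markov's inequality to $\|\mathbb F_N^\circ-\mathbb F_N^0\|$, conditionally, and to $\|\mathbb F_N^0-F\|$, each at level $\alpha/8$. The coupling of $\tilde K$ and $K^*$ fails with probability at most $\alpha/8$ once $N\ge N_0$. So for large enough $c_\alpha$, the second band fails with probability at most $\alpha/2$ when $N\ge N_0$. Requiring $c_\alpha\ge\sqrt{N_0}$ covers smaller $N$.

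The first width bound follows from Theorem 2.1. For the second, a value counted in $T$ is almost surely an atom of $P$. An atom of probability $\theta$ occurs at the first stage with probability at most $\min(1,N\theta)\le\sqrt{N\theta}$. Thus $ET\le J\sqrt N\sum_wP(\{w\})^{1/2}$. □

*Proof of Theorem 3.2.* Apply Lemma A.4 with $\zeta=(1-2\alpha)/2$. Let $A_i$ be the event that the interval $\mathcal C'(1)$ contains a point within $|\mu_0-\mu_1|/4$ of $\mu_i$. By coverage and (b), $A_i$ has probability at least $1-\alpha-o(1)$ under prior $i$. By (c), $A_0\cap A_1$ has probability at least $\zeta-o(1)$ under prior 0. On this event $|\mathcal C'|\ge|\mu_0-\mu_1|/2$, and (a) completes the proof. □

*Proof of Theorem 4.1.* Take $H$ to be the unit disc. Lemma A.1(iv) shows that $\kappa^{\rm fin}>0$, with $\kappa^{\rm fin}=1$ exactly when $p_2\ge q_1q_2$. Below the threshold, Brownian motion has positive probability of leaving the disc before visiting $\Omega$ and then visiting $\Omega$ before the line $\operatorname{Re}t=1$. Hence $\kappa^{\rm fin}<\kappa$.

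For the upper bounds, the Bernoulli counts of different values are independent in a fixed population. Doob's inequality gives $E\|Z_{\mathcal J}\|\le b^{\rm fin}N+2\sqrt{vN}$ in place of (10). The coupling in the proof of Theorem 2.1 is unchanged. Lemmas A.1(ii) and A.2 for the disc then give all three upper bounds.

For the lower bound, let $\kappa^{\rm fin}<\gamma<1$ and modify the proof of Lemma A.4 as follows.

In Step 1, $H^{2\varepsilon}$ is the disc of radius $\varrho=1+2\varepsilon$. Its Green function corresponds to the factors $\varrho(t-a)/(\varrho^2-\bar at)$, and using these in $\varphi$ again yields (12). Write $h(t)=\sum_{m\ge1}g_mt^{m-1}$. Cauchy's estimate for $f$ gives $|g_m|\le\varrho^{-m}$, which replaces (13). Step 2 is unchanged.

In Step 3, replace $\lambda$ by an integer $m\ge1$. Let $\sigma$ have masses
$$\frac{g_m}m,\qquad-\frac{q_2^mg_m}m,\qquad-\frac{q_1^mg_m}m$$
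at $(m,\{1,2\})$, $(m,\{1\})$ and $(m,\{2\})$ respectively. Let $\nu$ have mass $(1+\beta)^{-m}/m$ at $(m,\{1,2\})$. A point $(x,m,D)$ now creates exactly $m$ units. The remaining units receive independent, uniformly chosen common values. If more than $N/2$ rare units are created, use only common values. The target is $\mathbb F_N^0(1)$. The variance bound $C\eta/N$ still holds, and again $\mu_0-\mu_1=\eta\{h(1)-q_1h(q_1)-q_2h(q_2)\}$.

In Step 4 no Poisson approximation is needed. The numbers $a_k$ are unchanged, and the factors $q_j^m$ make $\Delta_k$ vanish on the axes. The differentiated generating function is $p_1p_2\sum_mmg_mt^{m-1}=-p_1p_2f'(t)$, so (15) holds. Step 5 applies as written. The testing argument in the proof of Theorem 2.2 gives $R_N^{\rm fin}\ge cN^{-\gamma/2}$ for all large $N$. □
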